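\documentclass[12pt]{amsart}
\usepackage{amsfonts,amsmath,amssymb,amsthm,enumitem,fullpage}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{rem}{Remark}[section]
\newtheorem{lem}{Lemma}[section]

\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\dE}{\mathbb{E}}
\newcommand{\dR}{\mathbb{R}}
\newcommand{\dP}{\mathbb{P}}
\newcommand{\dQ}{\mathbb{Q}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\wh}{\widehat}
\newcommand{\ind}{\mathbf{1}}

\keywords{Volterra CIR process, rough volatility, maximum likelihood estimator, sharp large deviations, Bellman-Harris process}
\subjclass[2020]{60F10, 62M09, 60H20, 60J80}

\begin{document}

\title[Large deviations for Volterra CIR processes]{Universal and sharp large deviations for the drift parameter of Volterra Cox-Ingersoll-Ross processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
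We study the maximum likelihood estimator of the drift of a Cox-Ingersoll-Ross process with memory. In the subcritical, critical and explosive cases, it satisfies a large deviation principle whose rate function does not depend on the memory kernel. For the rough process, we find the exact asymptotics of its tails at every threshold. They contain a stretched exponential factor and a power of time governed by the Malthusian parameter of an age-dependent branching process.
\end{abstract}

\maketitle

\section{Introduction}

The Volterra Cox-Ingersoll-Ross (CIR) process started from zero is the nonnegative solution of
\begin{equation}\label{VCIR}
X_t=\int_0^t K(t-s)(\delta+bX_s)\dd s+2\int_0^t K(t-s)\sqrt{X_s}\dd B_s ,
\end{equation}
where $B$ is a standard Brownian motion, $\delta>0$ is known and $b\in\dR$ has to be estimated. Throughout the paper, the kernel $K$ is known and completely monotone, and
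\begin{equation}\label{H}
\int_0^h K^2=\cO(h^{\eta}) \text{ as } h\to0 \text{ for some } \eta>0,\qquad \int_0^\infty K=+\infty .
\end{equation}
The second condition is only a normalization, see Remark \ref{norm}. The kernel $K=1$ gives the classical CIR process. The kernel $K(t)=t^{\alpha-1}/\Gamma(\alpha)$ with $1/2<\alpha<1$ gives the rough CIR process, which is the variance in the rough Heston model \cite{ER}. It is neither Markovian nor a semimartingale. By \cite[Theorem 6.1 and Lemma 3.1]{ALP}, equation \eqref{VCIR} has a continuous nonnegative weak solution, whose law $\dP_b$ is unique and whose moments are locally bounded in time. The process is called subcritical, critical or explosive according as $b<0$, $b=0$ or $b>0$.

Suppose that $X$ is observed on $[0,T]$, and set
$$A_t=\int_0^tX_s\dd s,\qquad Z_t=\delta t+bA_t+2\int_0^t\sqrt{X_s}\dd B_s .$$
There is a nonnegative measure $\rho$ such that $\rho*K=1$ \cite[Theorem 5.5.4]{GLS}. Since $X=K*\mathrm{d}Z$, we have $Z=\rho*X$. Hence $Z$ is observable and nonnegative. Girsanov's theorem, whose use is justified in Section \ref{sec41}, gives on $[0,T]$
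\begin{equation}\label{gir}
\frac{\dd\dP_\beta}{\dd\dP_b}=\exp\Big(\frac{\beta-b}{4}(Z_T-\delta T)-\frac{\beta^2-b^2}{8}A_T\Big).
\end{equation}
The maximum likelihood estimator (MLE) of $b$ is therefore
$$\wh b_T=\frac{Z_T-\delta T}{A_T}.$$
We are interested in the probability that it misses $b$ by a fixed amount. Recall from \cite{DZ} that $(\wh b_T)$ satisfies a large deviation principle (LDP) with speed $T$ and good rate function $I$ if $I$ has compact level sets and, for every Borel set $E$,
$$-\inf_{E^\circ}I\le\liminf_{T\to\infty}\frac1T\log\dP_b(\wh b_T\in E)\le\limsup_{T\to\infty}\frac1T\log\dP_b(\wh b_T\in E)\le-\inf_{\overline E}I .$$

For $K=1$, large deviations and their sharp versions are due to Zani \cite{Z} when $b\le0$ and to du Roy de Chaumaray \cite{dR} when $b>0$. They build on the work of Bercu and Rouault \cite{BRo} and of Bercu, Coutin and Savy \cite{BCS} on the Ornstein-Uhlenbeck process. Bercu and Richou \cite{BRi} gave a shorter route to the LDP through the pair of sufficient statistics. In the explosive case, the rate function has an unusual flat valley. All these proofs start from a Laplace transform in closed form.

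For a general kernel, the Laplace transform is only known through a nonlinear Volterra equation. Ben Alaya, Friesen and Kremer \cite{BFK} studied the MLE in the ergodic case, but to our knowledge no large deviation result is available for it, even for $b<0$. Rate functions that ignore the memory have been met in ergodic models: for subcritical Hawkes counts \cite{BT}, for the fractional Ornstein-Uhlenbeck process \cite{BCSf}, and for the large-time smile of the rough Heston model \cite{FGS}. In the explosive case one might expect the opposite, since the exponential growth rate of $X$ depends on $K$.

We show that the rate function is the same for all kernels and in all three regimes, flat valley included. The kernel appears at the next order, which we determine for the rough process for every $b$ and every threshold. The explanation is that $Z_T$, after a Poisson randomization, is the size of a binary Bellman-Harris population with immigration. The height of the valley is the immigration rate, which does not involve $K$. The corrections come from the lifetimes and the growth rate of the population, which do. For Markov branching processes, this population is the skeleton of \cite{EO,BFM}. We only need it as an identity between Laplace transforms.

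Section 2 contains the statements. They are proved in Section 3, with the help of technical lemmas whose proofs are gathered in Section 4.

\section{Main results}

\begin{thm}\label{LDP}
For every kernel $K$ and every $b\in\dR$, the MLE $(\wh b_T)$ satisfies an LDP with speed $T$ and good rate function
$$
I_b(d)=\begin{cases}
-\dfrac{\delta(d-b)^2}{8d}&\text{if } d\le\min(-b,b/3),\ d\ne b,\\[6pt]
\delta b/2&\text{if } |d|<b,\\
0&\text{if } d=b,\\
\delta(2d-b)/2&\text{if } d>\max(b,b/3).
\end{cases}
$$
\end{thm}

\begin{rem}\label{norm}
Let $\wh K$ be the Laplace transform of $K$. If $\int_0^\infty K=1/\lambda$ is finite, then $\wh K/(1-\lambda\wh K)$ is the Laplace transform of a completely monotone kernel $K_0$ which satisfies \eqref{H}. Equation \eqref{VCIR} is the same for $(K,b)$ and for $(K_0,b-\lambda)$. The rate function is then $I_{b-\lambda}(d-\lambda)$.
\end{rem}

\begin{rem}
No estimator has a higher valley. For $b>0$, \eqref{gir} and $Z_T\ge0$ give $\dP_b\ge e^{-\delta bT/2}\dP_{-b}$ on $[0,T]$. An estimator which is consistent at $-b$ thus misses $b$ by more than $\varepsilon\in(0,2b)$ with probability at least $(1-o(1))e^{-\delta bT/2}$. By Theorem \ref{LDP}, the MLE attains this exponent for every kernel.
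\end{rem}

To go further, we introduce the branching process. For $\beta>0$, let $k$ be the function with Laplace transform $\beta\wh K/(1+\beta\wh K)$. It is nonnegative \cite[Theorem 5.3.1]{GLS}, and it has integral one by \eqref{H}. Start from one individual. Each individual lives for an independent time with density $k$ and is then replaced by two new ones. Let $N_t$ be the population size at time $t$. Define $\gamma(\beta)$, $\kappa(\beta)$ and, for $0<y\le1$, the function $g_{\beta,y}$ by
$$\beta\wh K(\gamma(\beta))=1,\qquad \kappa(\beta)=\frac{\delta\beta}{2\gamma(\beta)},\qquad g_{\beta,y}(t)=\dE\big[(1-y)^{N_t}\big].$$
Then $\gamma=\gamma(\beta)$ is the Malthusian parameter of $N$. By the theorem of Bellman and Harris \cite[Chapter VI]{Har}, $e^{-\gamma t}N_t$ converges in $L^2$ to a variable $W$, which is almost surely positive because no individual is childless. We set $\omega(s)=\dE[e^{-sW}]$ and
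\begin{equation}\label{Sigma}
\Sigma_T(\beta)=\exp\Big(-\frac{\delta\beta}{2}\int_0^T\big(1-g_{\beta,2/(\beta T)}(t)\big)\dd t\Big).
\end{equation}
Our second result describes the valley for an arbitrary kernel.

\begin{thm}\label{valley}
Let $b>0$ and $\kappa=\kappa(b)$. For every kernel $K$ and every $|d|<b$, as $T\to\infty$,
$$\dP_b(\wh b_T\le d)\sim\frac{1}{\Gamma(1+\kappa)}\Big(\delta\,\frac{b+d}{b-d}\Big)^{\kappa}\Sigma_T(b).$$
If moreover $K(\infty)>0$, then $\Sigma_T(b)\sim C\,T^{\kappa}e^{-\delta bT/2}$ for some $C\in(0,\infty)$.
\end{thm}

Now let $K(t)=t^{\alpha-1}/\Gamma(\alpha)$ with $1/2<\alpha\le1$. Then $\gamma(\beta)=\beta^{1/\alpha}$ and
$$\kappa(\beta)=\frac\delta2\,\beta^{1-1/\alpha},\qquad R_T:=\rho([0,T])=\frac{T^{1-\alpha}}{\Gamma(2-\alpha)} .$$
Using the branching process with $\beta=1$, we define the following quantities, which are finite and depend only on $\alpha$:
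$$\Psi(y)=\int_0^\infty g_{1,y}(t)^2\dd t,\qquad C_\alpha=\exp\int_\dR\big(\omega(e^t)^2-\ind_{t<0}\big)\dd t .$$
Write $p_T(d)=\dP_b(\wh b_T\le d)$ if $d<b$, and $p_T(d)=\dP_b(\wh b_T\ge d)$ if $d>b$. The five cases below cover all pairs $(b,d)$ with $d\neq b$.

\begin{thm}\label{SLDP}
For the fractional kernel with $1/2<\alpha\le 1$, the following hold as $T\to\infty$.
\begin{enumerate}[label=(\roman*)]
\item If $d<\min(-b,b/3)$ and $d\ne b$, then, with $y=(d+b)(3d-b)/(4d^2)$,
$$p_T(d)\sim\frac{|2d|^{3/2}}{|d^2-b^2|\sqrt{\pi\delta T}}\exp\Big(-TI_b(d)+\frac{\delta(d-b)^2}{8d^2}R_T+\kappa(|d|)\Psi(y)\Big).$$
\item If $d>\max(b,b/3)$, then, with $\beta=2d-b$ and $\kappa=\kappa(\beta)$,
$$p_T(d)\sim\frac{2\beta}{\delta T(d-b)(3d-b)\Gamma(\kappa)}\Big(\frac{C_\alpha\delta\beta T(3d-b)}{2(d-b)}\Big)^{\kappa}e^{-TI_b(d)+\delta R_T/2}.$$
\item If $|d|<b$, then, with $\kappa=\kappa(b)$,
$$p_T(d)\sim\frac{1}{\Gamma(1+\kappa)}\Big(\frac{C_\alpha\delta bT(b+d)}{2(b-d)}\Big)^{\kappa}e^{-TI_b(d)+\delta R_T/2}.$$
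\item If $d=-b<0$, then, with $\kappa=\kappa(b)$,
$$p_T(d)\sim\frac{1}{2\Gamma(1+\kappa/2)}\Big(\frac{C_\alpha^2\delta bT}{8}\Big)^{\kappa/2}e^{-TI_b(d)+\delta R_T/2}.$$
\item If $d=b/3<0$, then, with $\kappa=\kappa(|d|)$,
$$p_T(d)\sim\frac{1}{2\Gamma((1+\kappa)/2)\sqrt{2\delta|d|T}}\Big(\frac{C_\alpha^2\delta|d|T}{8}\Big)^{\kappa/2}e^{-TI_b(d)+\delta R_T/2}.$$
\end{enumerate}
\end{thm}

When $\alpha<1$, every large deviation is thus more likely than in the Markov case, by a stretched exponential factor. The power of $T$ also depends on $b$, and in (ii) it varies continuously with the threshold.

\begin{rem}
For $\alpha=1$ we have $R_T=1$, $\kappa=\delta/2$, $C_1=e^{-1}$ and $\Psi(y)=y-1-\log y$. We give leading terms only, whereas \cite[Theorem 2.2]{dR} states expansions of all orders. Our (ii) agrees with the leading term given there, and (i) has an additional factor $\delta^{-1/2}$. For $-b\le d<b$ our prefactors differ from those printed in \cite{dR}. At $d=0$, (iii) can be checked directly, since $bX_T/(e^{bT}-1)$ has the $\chi^2_\delta$ law. As $p_T(d)\ge p_T(0)$ for $0<d<b$, the power of $T$ in that range cannot be $\delta/2-1$.
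\end{rem}

\section{Proof of the main results}

Throughout, $C$ denotes a constant which may change from line to line. For a given threshold $d$, we put
$$S_T=Z_T-\delta T-dA_T,$$
which has the sign of $\wh b_T-d$. If $\beta=2d-b$ and $u=(d-b)/2$, then \eqref{gir} reads
\begin{equation}\label{mirror}
\dd\dP_b=e^{-uS_T}\dd\dP_\beta .
\end{equation}

\subsection{The cumulant generating function}

\begin{lem}\label{cgf}
Let $b\in\dR$, $\beta>0$, $0<y\le1$, and set $p=(b-\beta)/4+\beta y/2$ and $q=(\beta^2-b^2)/8$. Then
\begin{equation}\label{M}
\log\dE_b\big[e^{-pZ_T-qA_T}\big]=-\frac{\delta T(b+\beta)}{4}+\frac{\delta\beta}{2}\int_0^Tg_{\beta,y}(t)\dd t .
\end{equation}
\end{lem}

\begin{proof}
Let $\bar k(t)=\int_t^\infty k$ and $g=g_{\beta,y}$. Conditioning on the first lifetime gives
\begin{equation}\label{BH}
g=(1-y)\bar k+k*g^2 .
\end{equation}
Since $k+\beta K*k=\beta K$ and $\bar k+\beta K*\bar k=1$, it follows that
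\begin{equation}\label{logistic}
g=1-y-\beta K*\big(g(1-g)\big).
\end{equation}
Hence the bounded function $v=\beta(1-g)/2$ solves $v=\beta y/2+K*(\beta v-2v^2)$. Integrate $v(T-s)$ against $\mathrm{d}Z_s$ and use $X=K*\mathrm{d}Z$. The stochastic Fubini theorem yields, under $\dP_\beta$,
\begin{equation}\label{dens}
-\frac{\beta y}{2}Z_T=-\delta\int_0^Tv-2\int_0^Tv(T-s)\sqrt{X_s}\dd B_s-2\int_0^Tv(T-s)^2X_s\dd s .
\end{equation}
The exponential of the last two terms has mean one, by Section \ref{sec41}. This proves \eqref{M} for $b=\beta$, and \eqref{gir} gives the general case.
\end{proof}

For $b=\beta$, formula \eqref{M} says that a Poisson variable with random mean $\beta Z_T/2$ is distributed as the size at time $T$ of our branching process with immigration at rate $\delta\beta/2$. In particular $\Sigma_T(\beta)=\dE_\beta[e^{-Z_T/T}]$. We now control the integral in \eqref{M}.

\begin{lem}\label{skel}
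Fix $\beta>0$, and write $\gamma=\gamma(\beta)$, $g_y=g_{\beta,y}$ and $\bar g=\sum_{n\ge0}2^{-n}k^{*n}*\bar k$.
\begin{enumerate}[label=(\alph*)]
\item As $y\to0$, $g_y(\gamma^{-1}\log(1/y)+t)\to\omega(e^{\gamma t})$ for all $t\in\dR$. There are constants $C$ and $M$ such that, for $0<y\le1$ and $t\ge0$,
$$1-g_y(t)\le Cye^{\gamma t},\qquad g_y\big(\gamma^{-1}\log(1/y)+M+t\big)\le\bar g(t).$$
\item $\int_0^Tg_y=o(T)$, uniformly for $T^{-2}\le y\le1$.
\item For $0<a<a'$, $\int_0^T(g_{a/T}-g_{a'/T})\to\gamma^{-1}\log(a'/a)$ as $T\to\infty$.
\end{enumerate}
\end{lem}

The proof is in Section 4. The next lemma shows what an explosive path looks like when it is still of size $T$ at time $T$. Define
\begin{equation}\label{Q}
\dd\dQ_T=\Sigma_T(\beta)^{-1}e^{-Z_T/T}\dd\dP_\beta .
\end{equation}

\begin{lem}\label{gamma}
For every $\beta>0$, $\Sigma_T(\beta)=e^{-\delta\beta T/2+o(T)}$. Under $\dQ_T$, the pair $(Z_T/T,A_T/T)$ converges in law to $(G,(\delta+G)/\beta)$, where $G$ has density $z^{\kappa-1}e^{-z}/\Gamma(\kappa)$ and $\kappa=\kappa(\beta)$.
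\end{lem}

\begin{proof}
The first claim follows from Lemma \ref{skel}(b). By \eqref{M} and Lemma \ref{skel}(c),
\begin{equation}\label{mgfZ}
\dE_{\dQ_T}\big[e^{(1-s)Z_T/T}\big]\longrightarrow s^{-\kappa}\qquad(s>0),
\end{equation}
so that $Z_T/T$ converges in law to $G$. For $0<|\eta|<\beta/2$, apply \eqref{gir} to the parameters $\beta$ and $\beta+2\eta$. This gives
\begin{equation}\label{lln}
\dE_{\dQ_T}\Big[\exp\Big(\frac\eta2\big(Z_T+\delta T-(\beta+\eta)A_T\big)\Big)\Big]=e^{\delta\eta T}\,\frac{\Sigma_T(\beta+2\eta)}{\Sigma_T(\beta)}=e^{o(T)} .
\end{equation}
By Markov's inequality, for all small $\eta,\varepsilon>0$, we have with probability tending to one
$$(\beta-\eta)A_T-\varepsilon T\le Z_T+\delta T\le(\beta+\eta)A_T+\varepsilon T .$$
Since $Z_T/T$ is tight, $(Z_T+\delta T-\beta A_T)/T$ tends to zero in probability.
\end{proof}

\subsection{Proof of Theorem \ref{LDP}}

The function $I_b$ is continuous away from $b$, nonincreasing to the left of $b$ and nondecreasing to its right. It is positive away from $b$ and has compact level sets. For the upper bound, it is therefore enough to prove that $\limsup T^{-1}\log p_T(d)\le-I_b(d)$ for $d$ in the three open regions.

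Let first $d<\min(-b,b/3)$ with $d\ne b$. Put
\begin{equation}\label{saddle}
\beta=-d,\qquad w=\frac{d^2-b^2}{8\beta},\qquad y=1-\frac{(d-b)^2}{4d^2}\in(0,1).
\end{equation}
Then $w$ has the sign of $b-d$, so $p_T(d)\le\dE_b[e^{-wS_T}]$. In Lemma \ref{cgf}, these values of $\beta$ and $y$ give $p=w$ and $q=-wd$. Hence $T^{-1}\log\dE_b[e^{-wS_T}]$ tends to $\delta w-\delta(b+\beta)/4=-I_b(d)$.

In the two other regions, put $\beta=b$ if $|d|<b$, and $\beta=2d-b$ if $d>\max(b,b/3)$. In both cases $|d|<\beta$ and $I_b(d)=\delta\beta/2$. Moreover $p_T(d)\le\dE_\beta[e^{-\theta S_T}]$ for all small $\theta>0$, by Markov's inequality in the first case and by \eqref{mirror} in the second. Let $\beta'=\sqrt{\beta^2-8\theta d}$ and define $y$ by
$$\beta'y/2=\theta+(\beta'-\beta)/4=\theta(1-d/\beta)+\cO(\theta^2).$$
For small $\theta$ we have $0<y<1$. By \eqref{M}, $T^{-1}\log\dE_\beta[e^{-\theta S_T}]$ tends to $\delta\theta-\delta(\beta+\beta')/4$. Letting $\theta\to0$ completes the upper bound.

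The upper bound implies that $\wh b_T\to b$ in probability, which is the lower bound at $d=b$. For the other points, fix $\beta>0$ and $z\ge0$, and put $a=(\delta+z)/\beta$ and $d=(z-\delta)/a$. By Lemma \ref{gamma}, the pair $(Z_T/T,A_T/T)$ falls in any given neighbourhood of $(z,a)$ with $\dP_\beta$-probability at least $e^{-\delta\beta T/2+o(T)}$. From \eqref{gir}, for every open set $O$ containing $d$,
$$\liminf_{T\to\infty}\frac1T\log\dP_b(\wh b_T\in O)\ge-\frac{\delta\beta}{2}-\frac{a(\beta-b)}{4}\Big(d-\frac{\beta+b}{2}\Big).$$
If $d\le\min(-b,b/3)$ and $d\ne b$, take $\beta=-d$ and $z=0$. In the two other regions, take $\beta$ as above and $z=\delta(\beta+d)/(\beta-d)$. In each case the right-hand side equals $-I_b(d)$. \qed

\subsection{Proof of Theorem \ref{valley}}

Take $\beta=b$ in \eqref{Q}. Then
$$\dP_b(\wh b_T\le d)=\Sigma_T(b)\,\dE_{\dQ_T}\big[e^{Z_T/T}\ind_{S_T\le0}\big].$$
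We first discard large values of $Z_T$. If $d\le0$, then $S_T\le0$ forces $Z_T\le\delta T$. If $d>0$, choose $0<\eta<\min(b/2,b-d)$. On $\{S_T\le0\}$ we have $A_T\ge(Z_T-\delta T)/d$. So there are $c,L>0$ such that
$$(b-\eta)A_T-Z_T-\delta T\ge cZ_T\quad\text{on }\{S_T\le0,\ Z_T>LT\}.$$
By \eqref{lln} with $-\eta$, the contribution of this event to the expectation is exponentially small.

By Lemma \ref{gamma}, $S_T/T$ converges in law, jointly with $Z_T/T$, to $(1-d/b)(G-z)$, where $z=\delta(b+d)/(b-d)$. The expectation therefore tends to $\dE[e^G\ind_{G\le z}]=z^\kappa/\Gamma(1+\kappa)$.

Finally, the Laplace transform of $\bar k$ shows that $\int_0^\infty\bar k=1/(bK(\infty))$. If this is finite, $\bar g$ is integrable. Lemma \ref{skel}(a) and dominated convergence then show that $\int_0^Tg_y-\gamma^{-1}\log(1/y)$ has a finite limit for $y=2/(bT)$. This gives the last assertion. \qed

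\subsection{Proof of Theorem \ref{SLDP}\textit{(i)} and \textit{(iii)}}

From now on, $K$ is the fractional kernel. Note that $R_T=o(\sqrt T)$. The two following lemmas are proved in Section 4.

\begin{lem}\label{exp}
Uniformly for $\beta$ in compact subsets of $(0,\infty)$ and $T^{-2}\le y\le1$,
$$\frac{\delta\beta}{2}\int_0^Tg_{\beta,y}(t)\dd t=\frac{\delta(1-y)}{2}R_T+\kappa(\beta)\Psi(y)+o(1).$$
The function $\Psi$ is continuous on $(0,1]$, and $\Psi(y)=\log(C_\alpha/y)+o(1)$ as $y\to0$.
\end{lem}

\begin{lem}\label{llt}
Let $d\ne0$. Let $\widetilde\dP_T$ be the probability proportional to $e^{-p Z_T-qA_T}\dd\dP_b$, where $(p,q)$ corresponds in Lemma \ref{cgf} to $(\beta_T,y_T)$, with $\beta_T\to\beta>0$ and $T^{-2}\le y_T\le1$. Suppose that, under $\widetilde\dP_T$, $S_T/\sqrt T$ converges in law to a variable with continuous density $h$. Then, for $a_T\to a>0$ and either sign,
$$\sqrt T\;\widetilde\dE_T\big[e^{-a_T|S_T|}\ind_{\pm S_T\ge0}\big]\longrightarrow h(0)/a .$$
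\end{lem}

Set $\Pi_T(\beta)=\exp(-\delta\beta T/2+\delta R_T/2)$. Lemma \ref{exp} gives
\begin{equation}\label{Sig}
\Sigma_T(\beta)\sim\Pi_T(\beta)\,(C_\alpha\beta T/2)^{\kappa(\beta)} ,
\end{equation}
and (iii) follows from Theorem \ref{valley}.

For (i), take $\beta,w,y$ as in \eqref{saddle}, and let $\widetilde\dP_T$ be proportional to $e^{-wS_T}\dd\dP_b$. Replacing $w$ by $w+\theta/\sqrt T$ changes $y$ by $\cO(T^{-1/2})$ and changes $\beta$ into
\begin{equation}\label{betap}
\beta'=\sqrt{\beta^2+8\theta\beta/\sqrt T}=\beta+\frac{4\theta}{\sqrt T}-\frac{8\theta^2}{\beta T}+\cO(T^{-3/2}).
\end{equation}
By \eqref{M} and Lemma \ref{exp}, $\widetilde\dE_T[e^{-\theta S_T/\sqrt T}]\to e^{2\delta\theta^2/\beta}$ for all real $\theta$. Thus $S_T/\sqrt T$ is asymptotically $\mathcal N(0,4\delta/\beta)$. Lemma \ref{llt} yields
$$p_T(d)=\dE_b[e^{-wS_T}]\;\widetilde\dE_T\big[e^{wS_T}\ind_{wS_T\le0}\big]\sim\frac{\dE_b[e^{-wS_T}]}{|w|\sqrt{8\pi\delta T/\beta}} .$$
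Evaluating the numerator by \eqref{M} and Lemma \ref{exp} gives (i). \qed

\subsection{Proof of Theorem \ref{SLDP}\textit{(iv)} and \textit{(v)}}

For $\beta>0$, write $\kappa=\kappa(\beta)$ and $V_T=Z_T+\delta T-\beta A_T$. Let $\theta\in\dR$ and let $s_T>0$ be a sequence tending to zero. The expectation of $\exp(\theta V_T/\sqrt T-s_TZ_T)$ under $\dP_\beta$ is given by Lemma \ref{cgf}, with the parameter $\beta'$ of \eqref{betap} and with
$$\beta'y/2=s_T-2\theta^2/(\beta T)+\cO(T^{-3/2}).$$
Lemma \ref{exp} therefore gives, for $s>0$ in the first line and $2\theta^2<\beta$ in the second,
\begin{align}
\dE_\beta\big[e^{(\theta V_T-sZ_T)/\sqrt T}\big]&\sim\Pi_T(\beta)\Big(\frac{C_\alpha\beta\sqrt T}{2s}\Big)^{\kappa}e^{2\delta\theta^2/\beta},\label{sqrt}\\
\dE_{\dQ_T}\big[e^{\theta V_T/\sqrt T}\big]&\longrightarrow(1-2\theta^2/\beta)^{-\kappa}e^{2\delta\theta^2/\beta}.\label{mgfV}
\end{align}

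In both (iv) and (v) we take $\beta=-d$, so that $S_T=2Z_T-V_T$. Let $n$ be the density of $\mathcal N(0,4\delta/\beta)$, and put
$$h(x)=\frac1{\Gamma(\kappa)}\int_0^\infty r^{\kappa-1}n(x-r)\dd r,\qquad L_T=\Pi_T(\beta)\big(C_\alpha\beta\sqrt T/4\big)^\kappa .$$
By \eqref{sqrt}, for all $\theta>0$,
$$L_T^{-1}\dE_\beta\big[e^{-\theta S_T/\sqrt T}\big]\longrightarrow\theta^{-\kappa}e^{2\delta\theta^2/\beta}=\int_\dR e^{-\theta x}h(x)\dd x .$$
Let $\widetilde\dP_T$ be proportional to $e^{-S_T/\sqrt T}\dd\dP_\beta$. Under $\widetilde\dP_T$, the law of $S_T/\sqrt T$ converges to the one with density proportional to $e^{-x}h(x)$.

In case (iv), $b=\beta$. As $e^x\ind_{x\le0}$ is bounded, we obtain $p_T(d)\sim L_T\int_{-\infty}^0h$. In case (v), \eqref{mirror} holds with $u=\beta$, and Lemma \ref{llt} gives
$$p_T(d)=\dE_\beta\big[e^{-\beta S_T}\ind_{S_T\ge0}\big]\sim\frac{L_T\,h(0)}{\beta\sqrt T} .$$
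It remains to insert the values of two Gaussian moments:
$$\int_{-\infty}^0h=\frac{(2\delta/\beta)^{\kappa/2}}{2\Gamma(1+\kappa/2)},\qquad h(0)=\frac{(2\delta/\beta)^{(\kappa-1)/2}}{2\Gamma((1+\kappa)/2)} .$$
This proves (iv) and (v). \qed

\subsection{Proof of Theorem \ref{SLDP}\textit{(ii)}}

Let $\beta=2d-b$ and $u=(d-b)/2$, so that $|d|<\beta$ and $\beta-d=2u$. Write $\gamma=\gamma(\beta)$ and $\kappa=\kappa(\beta)$. Put $f(s)=e^{-us}\ind_{s\ge0}$ and
$$Q(T,x)=\dE_\beta[f(S_T-x)],\qquad z=\delta\,\frac{\beta+d}{\beta-d},\qquad F_T=\frac{z^\kappa\,\Sigma_T(\beta)}{\Gamma(1+\kappa)} .$$
By \eqref{mirror}, $p_T(d)=Q(T,0)$. We need a local limit theorem at scale one for a variable which is spread over scale $T$. We prove it first on average over the horizon, using It\^o's formula, and then remove the average. This requires two more lemmas from Section 4.

\begin{lem}\label{conc}
There are numbers $\varepsilon_T\to0$ and random variables $U_T$, with $\|U_T\|_{L^4(\dQ_T)}=\cO(\sqrt T)$, such that
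$|X_T-\gamma Z_T/\beta|\le U_T+\varepsilon_TA_T$.
\end{lem}

\begin{lem}\label{shift}
For every $\varepsilon>0$ there is $C_\varepsilon$ such that, for all $T>0$, $x\in\dR$ and $\eta\ge0$,
$$Q(T+\eta,x)\ge(1-C_\varepsilon\eta)\,e^{-2u\varepsilon}\,Q(T,x+\varepsilon).$$
\end{lem}

\emph{Step 1: an average weighted by $X$.} Fix $x\in\dR$. Let $\varphi(s)=1$ for $s\le0$ and $\varphi(s)=(1+us)e^{-us}$ for $s\ge0$. Then $f\le\varphi$ and $2\varphi''+2u\varphi'=-2u^2f$ away from zero. The definitions give
\begin{equation}\label{ZSV}
Z_T-zT=(\beta S_T-dV_T)/(2u).
\end{equation}
Consequently, for large $T$,
\begin{equation}\label{dom}
e^{Z_T/T}\varphi(S_T-x)\le Ce^{-u\max(S_T,0)/2}\,e^{C|V_T|/T}.
\end{equation}
By \eqref{mgfV}, the last factor is bounded in every $L^r(\dQ_T)$ as $T\to\infty$. Lemma \ref{gamma} then shows that $\dE_\beta[\varphi(S_T-x)]\sim F_T$. By \eqref{Sig}, $F_{T+\eta}/F_T\to e^{-\delta\beta\eta/2}$, locally uniformly in $\eta$. Under $\dP_\beta$ we have $\mathrm{d}S_t=2uX_t\dd t+2\sqrt{X_t}\dd B_t$. It\^o's formula for the $C^1$, piecewise $C^2$ function $\varphi$ gives, for fixed $\eta>0$,
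\begin{equation}\label{ito}
2u^2\int_T^{T+\eta}\dE_\beta[X_tf(S_t-x)]\dd t\sim(1-e^{-\delta\beta\eta/2})F_T .
\end{equation}

\emph{Step 2: removing the weight.} Let $x_*=\gamma z/\beta$ and $U'_T=U_T+|V_T|$, whose norm in $L^4(\dQ_T)$ is $\cO(\sqrt T)$. By \eqref{ZSV}, $A_T\le C(T+|S_T|+|V_T|)$. Thus Lemma \ref{conc} and \eqref{ZSV} give
$$|X_T-x_*T|\le o(T)+C(U'_T+|S_T|).$$
Fix $\varepsilon>0$. By \eqref{dom} and H\"older's inequality,
$$\dE_{\dQ_T}\big[U'_T\ind_{U'_T>\varepsilon T}\,e^{Z_T/T}f(S_T-x)\big]\le C\Big(\frac{\dE_{\dQ_T}[(U'_T)^4]}{(\varepsilon T)^{8/3}}\Big)^{3/4}\longrightarrow0 .$$
The same expectation with $|S_T|$ in place of $U'_T$ also tends to zero, by \eqref{dom} and because $f$ vanishes on the negative axis. Since $\varepsilon$ is arbitrary,
$$\dE_\beta[X_Tf(S_T-x)]=(1+o(1))\,x_*T\,Q(T,x)+o(F_T).$$
Together with \eqref{ito}, this yields, for every fixed $x$ and $\eta$,
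\begin{equation}\label{avg}
\int_T^{T+\eta}Q(t,x)\dd t\sim\frac{(1-e^{-\delta\beta\eta/2})F_T}{2u^2x_*T}.
\end{equation}

\emph{Step 3: removing the average.} Put $c=(1-C_\varepsilon\eta)e^{-2u\varepsilon}$, with $\eta$ so small that $c>0$. Lemma \ref{shift} gives
$$\frac c\eta\int_{T-\eta}^TQ(t,\varepsilon)\dd t\le Q(T,0)\le\frac1{c\eta}\int_T^{T+\eta}Q(t,-\varepsilon)\dd t .$$
Apply \eqref{avg} to both sides. Let $T\to\infty$, then $\eta\to0$, then $\varepsilon\to0$. We obtain
$$p_T(d)\sim\frac{\delta\beta F_T}{4u^2x_*T}=\frac{2\beta\kappa\,F_T}{\delta T(d-b)(3d-b)},$$
which is (ii) by \eqref{Sig}. \qed

\section{Proof of the technical lemmas}

\subsection{Exponential martingales}\label{sec41}

We used the fact that the stochastic exponential of $\int h(s)\sqrt{X_s}\dd B_s$ has mean one at time $T$ whenever $h$ is bounded and deterministic. To see it, stop at the time $\tau_n$ when $A$ reaches $n$. The stopped exponential defines a probability, under which the drift of $Z$ is at most $\delta+CX$ in absolute value. Under this probability, $\dE[Z_{t\wedge\tau_n}^2]\le C(1+\dE[A_{t\wedge\tau_n}^2])$ for $t\le T$. Since $A=K*Z$, the Cauchy-Schwarz inequality gives $A^2_{t\wedge\tau_n}\le C\int_0^tZ^2_{s\wedge\tau_n}\dd s$. By Gronwall's lemma, $\dE[A^2_{T\wedge\tau_n}]$ is bounded in $n$. The new probability of $\{\tau_n\le T\}$ therefore tends to zero, which proves the claim. With uniqueness in law, this also gives \eqref{gir}.

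\subsection{Proof of Lemma \ref{skel}}

The limit in (a) follows from the convergence of $e^{-\gamma t}N_t$, and $1-g_y(t)\le y\,\dE[N_t]\le Cye^{\gamma t}$. Put $t_y=\gamma^{-1}\log(1/y)+M$. Since $g_y(t)\le\dE[e^{-yN_t}]$ and $W>0$, we can choose $M$ so that $g_y(t_y)\le1/2$ for all $y$. As $g_y$ is nonincreasing and bounded by one, \eqref{BH} shows that $\tilde g=g_y(t_y+\cdot)$ satisfies
$$\tilde g(t)\le\bar k(t_y+t)+\int_t^{t_y+t}k+\tfrac12\,k*\tilde g(t)=\bar k(t)+\tfrac12\,k*\tilde g(t).$$
Iterating, $\tilde g\le\bar g$. This proves (a). Since $\bar g$ is bounded and tends to zero at infinity, (b) follows.

For (c), let $y=a/T$, $y'=a'/T$ and $D=g_y-g_{y'}\ge0$. Put $t_0=\gamma^{-1}\log T$. By (a), $D(t_0+t)\le Ce^{\gamma t}$ and
$$D(t_0+t)\longrightarrow D_\infty(t)=\omega(ae^{\gamma t})-\omega(a'e^{\gamma t}).$$
For fixed $L$, it follows that $\int_0^{t_0+L}D\to\int_{-\infty}^LD_\infty$. Frullani's formula gives $\int_\dR D_\infty=\gamma^{-1}\log(a'/a)$.

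It remains to bound the integral beyond $t_1=t_0+L$. For $L$ and $T$ large, we have $g_y(t_1)\le1/4$. By \eqref{BH},
$$D=(y'-y)\bar k+k*\big((g_y+g_{y'})D\big).$$
Integrating over $[t_1,T]$, we get
$$\int_{t_1}^TD\le\frac{a'-a}{T}\int_0^T\bar k+2\int_0^{t_1}D(s)\bar k(t_1-s)\dd s+\frac12\int_{t_1}^TD .$$
The first term on the right tends to zero. The second tends to $2\int_{-\infty}^LD_\infty(t)\bar k(L-t)\dd t$, which vanishes as $L\to\infty$. This proves (c). \qed

\subsection{Proof of Lemma \ref{exp}}

By scaling, $g_{\beta,y}(t)=g_{1,y}(\beta^{1/\alpha}t)$ and $\beta^{1-1/\alpha}R_{\beta^{1/\alpha}T}=R_T$. It is thus enough to treat $\beta=1$, uniformly for $y\ge T^{-3}$. Write $g=g_{1,y}$. Convolving \eqref{logistic} with $\rho$ gives the identity
\begin{equation}\label{key}
\int_0^Tg=(1-y)R_T+\int_0^Tg^2-\rho*g(T).
\end{equation}
The Laplace transform of $\bar g$ is $s^{\alpha-1}/(s^\alpha+1/2)$. Hence $\bar g(t)=E_\alpha(-t^\alpha/2)\le C(1+t)^{-\alpha}$, where $E_\alpha$ is the Mittag-Leffler function. By Lemma \ref{skel}(a),
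\begin{equation}\label{tail}
g(t)\le C\big(1+\max(t-\log(1/y),0)\big)^{-\alpha}.
\end{equation}
Now $\log(1/y)\le3\log T$, and $\rho$ has density $t^{-\alpha}/\Gamma(1-\alpha)$ if $\alpha<1$, while it is the Dirac mass at zero if $\alpha=1$. Therefore
$$\int_T^\infty g^2+\rho*g(T)=\cO\big(T^{1-2\alpha}+T^{-\alpha}\log T\big),$$
which tends to zero because $\alpha>1/2$. Inserting this in \eqref{key} proves the expansion.

The continuity of $\Psi$ follows from \eqref{tail}. Finally,
$$\Psi(y)-\log(1/y)=\int_{-\log(1/y)}^\infty\big(g(\log(1/y)+t)^2-\ind_{t<0}\big)\dd t .$$
This tends to $\log C_\alpha$ by Lemma \ref{skel}(a), \eqref{tail} and dominated convergence. \qed

\subsection{Proof of Lemma \ref{llt}}

Formula \eqref{M} is linear in $\delta$. The tilted laws of $(Z_T,A_T)$ thus form a convolution semigroup in $\delta$, the property on which \cite{Z,dR} are based. Let $\nu_T$ be the tilted law obtained when $\delta$ is replaced by $\delta/T$, and let $\chi_T$ be the characteristic function of $Z-dA$ under $\nu_T$. Then
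$$\big|\widetilde\dE_T[e^{i\xi S_T}]\big|=|\chi_T(\xi)|^T .$$
Take $q'>0$, $\beta''=\sqrt{\beta^2+8q'}$ and $0<p'<(\beta''-\beta)/4$. By \eqref{M} and Lemma \ref{exp}, the Laplace transform of $\nu_T$ at $(p',q')$ tends to $\exp(-\delta(\beta''-\beta)/4)$. Hence $\nu_T$ converges weakly to the law of $(0,A)$, where $A$ is inverse Gaussian.

Let $\Delta_T$ be the difference of two independent copies of $Z-dA$ under $\nu_T$. As $d\ne0$, its limit law has a density and charges every neighbourhood of zero. For any $L>0$, there is thus $c>0$ such that, for $|\xi|\le L$ and $T$ large,
$$1-|\chi_T(\xi)|^2\ge\frac{\xi^2}4\,\dE\big[\Delta_T^2\ind_{|\Delta_T|\le1/L}\big]\ge2c\xi^2 .$$
Consequently $|\widetilde\dE_T[e^{i\xi S_T}]|\le e^{-cT\xi^2}$ on $[-L,L]$.

Let $\psi$ be continuous and integrable, with compactly supported Fourier transform. Fourier inversion and dominated convergence give $\sqrt T\,\widetilde\dE_T[\psi(S_T)]\to h(0)\int\psi$. They also show that $\sqrt T\,\widetilde\dE_T[\psi(S_T-x)]$ is bounded uniformly in $x$. By the usual approximation argument \cite[Chapter 10]{Br}, the measures $\sqrt T\,\widetilde\dP_T(S_T\in\cdot)$ converge vaguely to $h(0)$ times Lebesgue measure, and their masses on unit intervals are uniformly bounded. The lemma follows. \qed

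\subsection{Proof of Lemma \ref{conc}}

All norms are taken under $\dQ_T$. Let $v=\beta(1-g_{\beta,y})/2$ with $y=2/(\beta T)$. By \eqref{dens} and Girsanov's theorem,
$$\sqrt{X_s}\dd B_s=\sqrt{X_s}\dd\widetilde B_s-2v(T-s)X_s\dd s,$$
where $\widetilde B$ is a $\dQ_T$-Brownian motion. By Lemma \ref{skel}(a), $0\le v(r)\le C\min(1,e^{\gamma r}/T)$. By \eqref{mgfZ} and \eqref{mgfV}, $\|A_T\|_4\le CT$.

We first bound $m=\sup_{t\le T}\|X_t\|_4$, which is finite because $\dQ_T$ has a bounded density with respect to $\dP_\beta$. Since $v\ge0$,
$$0\le X_t\le\delta\int_0^tK+\beta\,K*X(t)+2\int_0^tK(t-s)\sqrt{X_s}\dd\widetilde B_s .$$
Choose $r_0$ with $\beta\int_0^{r_0}K\le1/2$, and recall that $K$ is bounded on $[r_0,\infty)$. Splitting the integrals at $r_0$, the Burkholder and Minkowski inequalities give
$$m\le CT+m/2+C\|A_T\|_4+C(m+\|A_T\|_2)^{1/2}.$$
Hence $m\le CT$.

Next, let $E(t)=E_\alpha(\beta t^\alpha)$ and $\mathrm{d}Y_s=\delta\dd s+2\sqrt{X_s}\dd B_s$. Solving the linear part of \eqref{VCIR} gives $\beta X=E'*\mathrm{d}Y$ and $Z=E*\mathrm{d}Y$. Therefore
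$$\beta X_T-\gamma Z_T=\int_0^TH(T-s)\dd Y_s,\qquad H=E'-\gamma E .$$
If $\alpha=1$, then $H=0$. If $\alpha<1$, Laplace inversion gives the classical representation
$$E(t)=\frac{e^{\gamma t}}{\alpha}-\frac{\beta\sin\pi\alpha}{\pi}\int_0^\infty\frac{e^{-xt}x^{\alpha-1}\dd x}{x^{2\alpha}-2\beta x^\alpha\cos\pi\alpha+\beta^2} .$$
The exponential term cancels in $H$, and $|H(t)|\le C\min(t^{\alpha-1},t^{-\alpha})$. In particular $H\in L^2(0,\infty)$.

We now bound the three parts of $\int H(T-s)\dd Y_s$. The deterministic part is $\cO(T^{1-\alpha})$. The integral against $\widetilde B$ has $L^4$ norm at most $C\|H\|_{L^2}\sqrt m=\cO(\sqrt T)$. The remaining part is at most
$$4\int_0^T|H(r)|v(r)X_{T-r}\dd r\le\frac CT\int_0^1|H(r)|X_{T-r}\dd r+4A_T\sup_{r\ge1}|H(r)|v(r).$$
The first term on the right is bounded in $L^4$. The supremum tends to zero, since $v(r)\le C\min(1,e^{\gamma r}/T)$ and $H$ vanishes at infinity. \qed

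\subsection{Proof of Lemma \ref{shift}}

Equation \eqref{VCIR} still has a nonnegative weak solution when $\delta$ is replaced by a bounded nonnegative function of time. For zero drift parameter this is proved in \cite[Theorem 2.1 and Example 2.2]{AE}, and the change of measure of Section \ref{sec41} gives any other parameter. Take such a solution with parameter $\beta$ and function $\delta\ind_{[0,\eta]}$. Add to it an independent process with law $\dP_\beta$, delayed by $\eta$. The sum solves \eqref{VCIR} with constant $\delta$, so it has law $\dP_\beta$. It follows that $(Z_{T+\eta},A_{T+\eta})$ has the law of $(Z_T,A_T)+(Z',A')$, where $(Z',A')$ is nonnegative and independent of $(Z_T,A_T)$.

Fix $p,q>0$ to which Lemma \ref{cgf} applies. Comparing \eqref{M} at the times $T$ and $T+\eta$, we find
$$\dE\big[e^{-pZ'-qA'}\big]\ge e^{-C\eta},$$
where $C$ does not depend on $T$. Hence $S'=Z'-\delta\eta-dA'$ satisfies $\dP(|S'|>\varepsilon)\le C_\varepsilon\eta$. On the event $\{|S'|\le\varepsilon\}$, we have
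$$f(S_T+S'-x)\ge e^{-2u\varepsilon}f(S_T-x-\varepsilon).$$
Taking expectations and using independence concludes the proof. \qed

\end{document}
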